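# Beyond Block Separability: The Sharp Optimal Power of Strong-FWER Testing for Block-Structured Multiplicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The BOOST procedure of Dubey and Huo maximizes average power under strong family-wise error rate (FWER) control among block-separable rules with blocks of size three. Its authors left the optimum over all rules open. We determine that optimum to second order, for $B$ independent blocks of any fixed size, allowing dependence inside blocks. With bounded likelihood ratios and finitely many block types, it equals $\alpha+\varphi(z)\Gamma B^{-1/2}+o(B^{-1/2})$, where $z$ is the upper $\alpha$ normal quantile and $\Gamma$ solves a convex problem free of $B$. The order $B^{-1/2}$ persists under arbitrary heterogeneity, whereas separable power is $O(B^{-1})$. We also give a linear-time procedure, valid for every $B$, that raises the number of discoveries from $O(1)$ to order $\sqrt B$ in probability. For $K$ independent $p$-values we find the exact limiting envelope for the number of discoveries. When the alternative is learned from $n_{\mathcal E}$ draws, the optimal order is $\sqrt{\min(K,n_{\mathcal E})}$, and it is attained with no FWER inflation.

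*Keywords:* strong family-wise error rate; block dependence; least favorable prior; second-order optimality.

## 1 Introduction

Many confirmatory studies group their hypotheses by design: doses within an endpoint, tissues within a gene, or challengers within an experiment. Such studies usually require strong FWER control. When a model for the alternatives is available, one can ask how much power this requirement permits.

Four lines of work bear on the question.

*(i) Stepwise rules* (Holm, 1979; Hommel, 1988) use no alternative model. Their optimality theory concerns monotone procedures (Lehmann et al., 2005).

*(ii) Adaptive Bonferroni rules* estimate the number of true nulls (Storey et al., 2004; Finner and Gontscharuk, 2009; see Ignatiadis et al., 2026, for recent leave-one-out estimators). Guo and Sarkar (2016) treat block dependence. Storey-type estimates count large $p$-values, so they remain of order $K$ even when all $K$ nulls are false, if the alternative density is bounded below.

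*(iii) Objective-driven rules* maximize power through a dual program (Rosenblum et al., 2014; Rosset et al., 2022; Dubey and Huo, 2025). The SPOT algorithm of Dubey and Huo (2026a) solves this program for independent $p$-values with a common alternative and has been run up to $K=21$. It does not give the behavior of the optimal value as $K$ grows.

*(iv) Block-separable rules* test each block from its own data at a preassigned level. Dubey and Huo (2026b) found the best such rule, BOOST, for blocks of size three. Under independence, they placed the unrestricted optimum between $G(1-(1-\alpha)^{1/K})$ and $G(\alpha)$, where $G$ is the alternative distribution function. They asked whether the separable optimum reaches it.

It is elementary that rejecting everything with probability $\alpha$ is valid, so the unrestricted optimum is at least $\alpha$. The contribution of the data is the excess over $\alpha$. That excess is our main subject.

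**Our contributions.**

- **The optimum over all rules.** Theorem 3.1 gives the order of the excess under arbitrary heterogeneity, and its exact constant for finitely many block types. The excess alone is larger than the whole power of BOOST by a factor of order at least $\sqrt B$. Proposition 3.3 shows that the separable optimum falls strictly short for every $B\ge2$.
- **A finite-sample gain.** Theorem 3.4 replaces the block level $\alpha/B$ by a data-driven level of order $\alpha/(m+\sqrt B)$, where $m$ is the unknown number of blocks containing a null.
- **The sharp number of discoveries.** Theorem 3.5 gives the largest limiting probability of reaching any target on the square-root scale.
- **Unknown alternatives.** Theorem 3.6 gives exact FWER control and the optimal order of discoveries. The plug-in bound for BOOST has an inflation term linear in $B$.

Throughout, distinct blocks are independent, as in the setting of the open question.

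## 2 Preliminaries and Problem Formulation

### 2.1 Block model and decision rules

There are $K=dB$ hypotheses in $B$ blocks of fixed size $d$. If $S\subseteq[d]$ is the set of true nulls in block $b$, its data $X_b$ have law $P_{b,S}$. A configuration $N=(N_1,\dots,N_B)$ has law $P_N=\bigotimes_bP_{b,N_b}$. We write $P$ and $E$ for the complete alternative $N=\varnothing$.

A rule returns a possibly randomized rejection set $R=(R_1,\dots,R_B)$. It is *valid* if
$$\mathrm{FWER}_N(R):=P_N(R\cap N\ne\varnothing)\le\alpha\quad\text{for all }N,$$
where $\alpha\in(0,1)$ is fixed. Its average power is $\Pi_K(R)=E\,r$, with $r=|R|/K$. The target is
$$\Pi_K^{\rm unr}=\sup\{\Pi_K(R):R\text{ valid}\}.$$

For finitely many atomless laws and finitely many actions, each randomized rule has a deterministic version with the same action probabilities under every law (Dvoretzky et al., 1951). For continuous data, $\Pi_K^{\rm unr}$ is therefore the quantity in the open question.

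**Assumption 2.1 (Regular blocks).** There are $C\ge1$ and $\gamma>0$ such that, for all $b$ and $S\neq\varnothing$:

1. the likelihood ratio $w_{b,S}=dP_{b,S}/dP_{b,\varnothing}$ exists and lies in $[1/C,C]$;
2. a statistic $Y_b=Y_b(X_b)\in[0,1]$, not depending on $S$, satisfies $E_{b,S}Y_b\ge y_b+\gamma$, where $y_b=E_{b,\varnothing}Y_b$.

In the *$p$-value model*, the data are independent $p$-values. They are uniform under the null and have a non-increasing density $g_b$ under the alternative. We take $g_b(0)=g_b(0+)$. The regularity conditions of Dubey and Huo (2026b) are
$$c_4\le g_b\le c_5,\qquad |g_b(u)-g_b(u')|\ge c_3|u-u'|,\tag{1}$$
with positive constants. They imply Assumption 2.1 with $C=\max(c_5,1/c_4)^d$ and $\gamma=c_3/(8d)$, taking $Y_b$ to be the fraction of the block's $p$-values above $1/2$.

A block-separable rule controls the FWER of block $b$ at a fixed level $\alpha_b$, using $X_b$ alone. The Bonferroni and Šidák budgets both give $\sum_b\alpha_b\le-\log(1-\alpha)$. Since $P(R_b\ne\varnothing)\le C\alpha_b$, all such rules, including BOOST, satisfy
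$$E|R|\le dC\log\frac1{1-\alpha},\qquad \Pi_K(R)=O(B^{-1}).\tag{2}$$

### 2.2 Target constant: the least detectable dominating prior

**Assumption 2.2 (Block types).** There are fixed families $(P_{t,S})_S$, $t\in[T]$. Exactly $B_t$ blocks follow family $t$, and $B_t/B\to\rho_t>0$.

A *label* is a pair $a=(t,S)$ with $S\ne\varnothing$. The *pattern* $n=(n_a)$ of a configuration counts the blocks with each label, and $|n|=\sum_an_a$. A *policy* $\delta=(\delta_t)$ gives each type a randomized map from one block's data to a subset of $[d]$. No level constraint is imposed on it. Define
$$\pi(\delta)=\sum_t\rho_t\frac{E_{t,\varnothing}|\delta_t|}{d},\qquad q_{t,S}(\delta)=P_{t,S}(\delta_t\cap S\ne\varnothing),\qquad F_n(\delta)=1-\prod_a(1-q_a(\delta))^{n_a}.$$
If $\delta$ is applied independently in all blocks, its limiting power is $\pi(\delta)$ and its FWER at pattern $n$ is $F_n(\delta)$.

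Let $\nu$ be a finitely supported probability on nonzero patterns. Put $F_\nu=\sum_n\nu(n)F_n$ and $\lambda(\nu)=\sum_n\nu(n)n$. Call $\nu$ *dominating* if $F_\nu(\delta)\ge\pi(\delta)$ for every $\delta$. Finally, set
$$\|\lambda\|^2=\sum_t\frac1{\rho_t}\operatorname{Var}_{t,\varnothing}\Big(\sum_{S\ne\varnothing}\lambda_{t,S}w_{t,S}\Big),\qquad \Gamma=\inf_{\nu\text{ dominating}}\|\lambda(\nu)\|.$$
A dominating prior plants enough nulls to make error exceed power. The quantity $\|\lambda(\nu)\|$ measures how easily those nulls can be detected.

## 3 Main Result

We first find the optimal average power. We then study the number of discoveries, with known and unknown alternatives. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha)$.

### 3.1 Power optimality over all procedures

The optimum is approached by combining a global score test with an occasional use of a blockwise policy.

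> **Algorithm 1 (Score test with a policy correction).**
>
> *Input:* scores $f_b$; a finitely supported measure $\mu\ge0$ on policies, of mass $|\mu|$; $\eta>0$; a cutoff $\zeta_B$. Put $s=\varphi(z)/\sqrt{1+\eta^2}$.
>
> 1. With probability $p_B=s|\mu|/\sqrt B$, draw $\delta$ from $\mu/|\mu|$, apply it in every block, and stop.
> 2. Otherwise compute $Z=B^{-1/2}\sum_bf_b(X_b)$ and draw an independent standard normal $\xi$.
> 3. Reject everything if $Z+\eta\xi\le\zeta_B$, and nothing otherwise.

Once its inputs are fixed, the algorithm needs $O(K)$ evaluations.

**Theorem 3.1 (The unrestricted optimum).** *Let Assumption 2.1 hold.*

*(a) There are $c_1,c_2,B_0>0$, depending only on $(\alpha,C,\gamma)$, such that for $B\ge B_0$,*
$$\alpha+c_1B^{-1/2}\le\Pi_K^{\rm unr}\le\alpha+c_2B^{-1/2}.$$

*(b) If Assumption 2.2 also holds, then $\gamma\le\Gamma<\infty$ and*
$$\boxed{\ \Pi_K^{\rm unr}=\alpha+\frac{\varphi(z)\,\Gamma}{\sqrt B}+o(B^{-1/2}).\ }$$
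*For each $0<c<\varphi(z)\Gamma$, suitable inputs make Algorithm 1 valid, with power exactly $\alpha+cB^{-1/2}$, for all large $B$.*

Appendices S1 and S2 prove the upper and lower bounds.

The constant simplifies in the $p$-value model. For a density $g$ with distribution function $G$, define
$$\sigma^2(g)=\int_0^1\frac{du}{g(u)}-1,\qquad \psi_x(q)=1-(1-q)^{\lfloor x\rfloor}\{1-(x-\lfloor x\rfloor)q\},$$
$$\kappa(g)=\min\{x\ge1:G\le\psi_x\text{ on }[0,1]\}.$$
For integer $x$, $\psi_x$ is the distribution function of the smallest of $x$ null $p$-values.

**Corollary 3.2 (Explicit constants).** *In the $p$-value model with a common $g$ satisfying (1),*
$$\Pi_K^{\rm unr}=\alpha+\frac{\varphi(z)\,\kappa(g)\,\sigma(g)}{\sqrt K}+o(K^{-1/2}).$$
*With densities $g_1,\dots,g_T$ satisfying (1), in limiting proportions $\rho_t>0$, the product $\kappa\sigma$ is replaced by a constant $\Gamma_1$ with*
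$$\sum_t\rho_tg_t(0)^2\sigma^2(g_t)\le\Gamma_1^2\le\sum_t\rho_t\kappa(g_t)^2\sigma^2(g_t).$$

These bounds coincide when every $\kappa(g_t)=g_t(0)$. An example is $g(u)=1+c(1-2u)$ with $0<c<1$, for which $G=\psi_{1+c}$. For the truncated-normal shift model, $g(0)\le\kappa(g)\le\lceil g(0)\rceil$.

The gap to separable rules is present at every sample size.

**Proposition 3.3 (Strict gap).** *In the $p$-value model with $d=3$ and a common $g$ satisfying (1), $\Pi_K^{\rm unr}$ strictly exceeds the optimal separable power, under either budget, for every $B\ge2$.*

Appendix S3 contains both proofs.

### 3.2 Finite-sample strong-FWER validity with pooled levels

Algorithm 1 identifies the optimal value, but it usually rejects nothing. The next procedure obtains a square-root gain with high probability.

For each block, fix a jointly measurable family of local rules $R_b(\alpha')$, $\alpha'\in[0,1]$, with strong FWER at most $\alpha'$. Examples are Bonferroni's rule and the optimal three-hypothesis rule used by BOOST.

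> **Algorithm 2 (Pooled levels).**
>
> 1. Put $\tau=\sqrt B/(2\gamma)$ and $\hat m_b=1+\gamma^{-1}\sum_{j\ne b}(Y_j-y_j)$.
> 2. Compute $\displaystyle\hat\alpha_b=\min\Big\{1,\ \frac\alpha\tau\,\frac{\Phi(-\hat m_b/\tau)}{\varphi(\hat m_b/\tau)}\Big\}$.
> 3. Reject $R_b(\hat\alpha_b)$ in block $b$.

All levels are computed in $O(K)$ time. The leave-one-block-out design follows Guo and Sarkar (2016). The gain comes from subtracting the alternative means $y_j$ and correcting for the resulting noise.

**Theorem 3.4 (Validity and size of the pooled levels).** *Suppose the blocks are independent, and that $Y_b\in[0,1]$ and the constants $y_b$, $\gamma>0$ satisfy $E_NY_b\ge y_b+\gamma\mathbf 1\{N_b\ne\varnothing\}$ for all $b,N$.*

*(a) For every $B$ and $N$, the expected number of blocks in which Algorithm 2 makes a false rejection is at most $\alpha$. In particular, it is valid.*

*(b) Suppose also that $y_b=E_{b,\varnothing}Y_b$ and that $m$ blocks contain a null. For every $x>0$, with probability at least $1-e^{-x^2/2}$,*
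$$\min_b\hat\alpha_b\ge\frac{\alpha\gamma}{m+2+(1+x)\sqrt B/2}.$$

See Appendix S4 for the proof. No bound on likelihood ratios is needed.

In the $p$-value model with Bonferroni local rules, (b) and $G(u)\ge u$ show that $|R|/\sqrt B$ is bounded away from zero in $P$-probability. This should be compared with (2).

For a numerical illustration, take independent $N(0,1)$ versus $N(-2,1)$ statistics, $d=3$ and $B=1000$. Let $Y_b$ be the fraction of statistics above $-1$, so that $\gamma\approx0.228$. At the central value $\hat m_b=1$, the level is about $18\alpha/B$.

One can also retain every rejection of BOOST. For $B\ge2$ and levels $\alpha/B$, its FWER is at most $1-(1-\alpha/B)^B\le\alpha-\alpha^2/4$. Its union with Algorithm 2 run at level $\alpha^2/4$ is therefore valid, and has the same square-root gain.

### 3.3 The sharp envelope for the number of discoveries

For $x>0$, let $\Psi(x)$ be the largest $\beta\in(0,1)$ such that
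$$(1-e^{-\theta x})\,\Phi\big(\Phi^{-1}(\beta)-\theta\big)\le\alpha\quad\text{for all }\theta>0.\tag{3}$$
Then $\Psi(x)\ge\alpha$. Also $\Psi(x)\to1$ as $x\to0$, and $\Psi(x)\to\alpha$ as $x\to\infty$ (take $\theta=x^{-1/2}$).

**Theorem 3.5 (Discovery envelope).** *In the $p$-value model with a common $g$, suppose only that $0<\sigma=\sigma(g)<\infty$. For every $x>0$,*
$$\lim_{K\to\infty}\ \sup_{R\text{ valid}}P\big(|R|\ge K\,G(x\sigma/\sqrt K)\big)=\Psi(x).$$

Appendix S5 gives the proof and a linear-time rule that approaches the limit. The theorem covers untruncated normal shifts and $\mathrm{Beta}(c,1)$ alternatives with $0<c<1$. For bounded $g$, the target number is asymptotic to $g(0)x\sigma\sqrt K$. Thus no valid rule improves the order $\sqrt K$ with limiting probability above $\alpha$.

### 3.4 Unknown alternative density

Now suppose the common density $g$ is unknown, and $n_{\mathcal E}\ge2$ independent training draws from it are available. Call a rule *uniformly valid* if it is valid for every non-increasing $g$, with probabilities taken over both samples.

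The plug-in guarantee of Dubey and Huo (2026b) is $\alpha+O(B\,E\|g-\hat g\|_\infty)$. At the cube-root rate quoted there, the excess vanishes only when $n_{\mathcal E}$ grows faster than $B^3$.

**Theorem 3.6 (Exact control with a learned alternative).** *Put $M=\min(K,n_{\mathcal E})$.*

*(a) There is a linear-time rule that is uniformly valid for all $K$ and $n_{\mathcal E}$. For every non-uniform $g$ and $\epsilon>0$, there is $c>0$ such that it satisfies $P(|R|\ge c\sqrt M)\ge1-\epsilon$ for all large $M$.*

*(b) Let $g$ be non-uniform and bounded away from zero and infinity. For every $\beta>\alpha$, there is $c'$ such that, for all large $M$, every uniformly valid rule satisfies $P(|R|\ge c'\sqrt M)\le\beta$.*

The rule and the proof are in Appendix S6. Under (1), any diverging training size thus yields more discoveries than BOOST makes with $g$ known.

## 4 Discussion and Outlook

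Block separability costs a factor of order $\sqrt B$ in the number of discoveries. Theorem 3.1 locates the unrestricted optimum, and Theorems 3.4–3.6 show that the gain survives requirements of finite-sample validity and high-probability performance. The upper bounds use the classical method of least favorable priors. The main new steps are the posterior inequality over all rejection sets in Appendix S1.3 and the matching certificate in Lemma S4.

**Limitations.** BOOST with a Bonferroni budget tolerates dependence between blocks, whereas our procedures do not. The exact constant requires finitely many types. It can be very large for strong signals, in which case the expansion describes only very large $B$. The square-root gain concerns signal-rich families: when $m$ is of order $B$, Theorem 3.4 gives only the order $1/B$ for the levels. All results here are analytical, and no simulations are reported.

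**Extensions.** It remains to find the constant for a continuum of block types, and the analogue of $\Psi$ for dependent, heterogeneous blocks.

# Supplementary Material

## S1 Proof of Theorem 3.1: upper bounds

Fix a prior on configurations, and let $L$ be the likelihood ratio of the resulting mixture to $P$. For a set $R$, let $U(R)$ be the contribution to $L$ from configurations that meet $R$. Thus $U(R)/L$ is the posterior probability that $R$ contains a null. Averaging the FWER over the prior gives $E\,U(R)\le\alpha$ for every valid rule.

Suppose that, on an event $\Omega$, the inequality $U(R)\ge rL$ holds for all sets $R$ simultaneously. Then every valid rule satisfies
$$\Pi_K(R)\le\alpha+E[r(1-L)]+E[L;\Omega^c].\tag{S1}$$
Throughout this appendix, $k=\lceil C^2\rceil$.

### S1.1 Arbitrary heterogeneity

Let $B\ge k$. Choose $k$ blocks uniformly and make all their hypotheses null. Write $w_b=w_{b,[d]}$, and let $e_k(I)$ be the $k$th elementary symmetric polynomial of $(w_b)_{b\in I}$. Then $L=e_k([B])/\binom Bk$.

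For $|I|\ge k$ we have $ke_k(I)\le e_1(I)e_{k-1}(I)\le C|I|e_{k-1}(I)$. Hence, for $b\notin I$,
$$e_k(I\cup\{b\})=e_k(I)+w_be_{k-1}(I)\ge e_k(I)\frac{|I|+1}{|I|}.$$
Telescoping gives $e_k(I)/e_k([B])\le|I|/B$, which is also true when $|I|<k$.

Take $I$ to be the set of blocks in which $R$ rejects nothing. Then $1-U(R)/L\le|I|/B\le1-r$, so (S1) holds with $P(\Omega)=1$.

Changing one $X_b$ changes $L$ by at most $kC^k/B$. The Efron–Stein inequality gives $\operatorname{Var}L\le k^2C^{2k}/B$. Since $EL=1$, the upper bound in (a) follows with $c_2=kC^k$.

### S1.2 Two lemmas on dominating priors

**Lemma S1.** *Let $n^\circ$ have entry $2k$ at each label $(t,[d])$ and zero elsewhere. Then $F_{n^\circ}\ge\pi+\pi(1-\pi)$ for every policy. In particular, $\Gamma<\infty$.*

*Proof.* Some type $t$ has $y:=P_{t,\varnothing}(\delta_t\ne\varnothing)\ge\pi(\delta)$. Put $q=q_{t,[d]}(\delta)$. If $y=1$, then $q=1$ and the claim holds. Otherwise $q\ge y/C$ and $0<1-q\le C(1-y)$. Bernoulli's inequality gives
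$$(1-q)^{-k}\ge1+\frac{kq}{1-q}\ge1+\frac y{1-y}=\frac1{1-y}.$$
Thus $1-F_{n^\circ}\le(1-q)^{2k}\le(1-\pi)^2$. ∎

Mixing a dominating prior with weight $\epsilon\in(0,1)$ on $n^\circ$ produces a prior satisfying
$$F_\nu\ge\pi+\epsilon\pi(1-\pi)\quad\text{for every policy}.\tag{S2}$$
Its mean converges to the original mean as $\epsilon\to0$. It therefore suffices to prove the upper bound with $\|\lambda(\nu)\|$ in place of $\Gamma$, for $\nu$ satisfying (S2). Fix such a $\nu$ and write $\lambda=\lambda(\nu)$. Let $\nu_a$ be its mass at the pattern consisting of one block with label $a$.

**Lemma S2.** *For every $t$ and $A\subseteq[d]$, almost surely,*
$$\sum_{S\cap A\ne\varnothing}\lambda_{t,S}w_{t,S}\ge(1+\epsilon)\rho_t\frac{|A|}d,\qquad \sum_{\varnothing\ne S\subseteq A}\nu_{t,S}w_{t,S}\le(1-\epsilon)\rho_t\frac{|A|}d.\tag{S3}$$

*Proof.* Fix a measurable set $D$ of block data. Consider the policy that rejects $A$ with probability $h$ when a type-$t$ block has data in $D$, and otherwise rejects nothing. Then
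$$\pi=h\rho_t\frac{|A|}dP_{t,\varnothing}(D),\qquad F_\nu\le\sum_a\lambda_aq_a=h\sum_{S\cap A\ne\varnothing}\lambda_{t,S}E_{t,\varnothing}[w_{t,S};D].$$
Insert these in (S2), divide by $h$, and let $h\to0$. As $D$ is arbitrary, the first inequality follows.

Next use the complementary policy, which retains $A$ in the same circumstances and rejects everything else. Now
$$1-\pi=h\rho_t\frac{|A|}dP_{t,\varnothing}(D),\qquad 1-F_\nu\ge h\sum_{\varnothing\ne S\subseteq A}\nu_{t,S}E_{t,\varnothing}[w_{t,S};D].$$
By (S2), $1-F_\nu\le(1-\pi)(1-\epsilon\pi)$. The same limit gives the second inequality. ∎

### S1.3 The sharp bound

Draw $n\sim\nu$ and assign its labels uniformly to distinct blocks of the required types. Implicit constants below depend only on $\nu$ and the model. In particular, they are uniform in $R$ and the data.

*Step 1: expansion of the posterior.* For $a=(t,S)$, let
$$W_a=\frac1{B_t}\sum_{b\text{ of type }t}w_a(X_b),\qquad V_a=\frac1{B_t}\sum_{b\text{ of type }t}w_a(X_b)\mathbf 1\{R_b\cap S\ne\varnothing\}.$$
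Then $V=O(r)$ and $W-V=O(1-r)$. In multi-index notation,
$$U(R)=\sum_n\nu(n)\{W^n-(W-V)^n\}+O(r/B),\tag{S4}$$
$$L-U(R)=\sum_n\nu(n)(W-V)^n+O((1-r)/B).\tag{S5}$$

Indeed, the leading terms are the corresponding sums when blocks are drawn with replacement. Requiring distinct blocks multiplies the normalization by $1+O(1/B)$ and deletes the tuples with a repetition. All summands are bounded.

A tuple contributes to (S4) only if some draw is among the at most $rK$ blocks touched by $R$. It contributes to (S5) only if its first draw is among the at most $(1-r)K$ blocks not fully rejected. Given that draw, a repetition has probability $O(1/B)$. This proves both error bounds.

Taking $R=\varnothing$ in (S5) gives
$$L=1+\langle\lambda,W-\mathbf 1\rangle+O(|W-\mathbf 1|^2)+O(1/B).\tag{S6}$$

*Step 2: a typical event.* The set $\mathcal K=\{(\pi(\delta),q(\delta))\}$ is bounded and convex. For small $\eta>0$, let $\Omega$ be the event that $|W-\mathbf 1|\le\eta$ and that, for every $R$, the vector $(r,V)$ is within distance $\eta$ of $\mathcal K$. We claim that $P(\Omega^c)$ is exponentially small in $B$.

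We use the support-function argument of Artstein and Vitale (1975). For a unit vector $\omega$, writing $t=t(b)$ for the type of $b$,
$$\max_R\langle\omega,(r,V)\rangle=\sum_b\max_{A\subseteq[d]}\Big\{\frac{\omega_0|A|}{dB}+\frac1{B_t}\sum_{S\cap A\ne\varnothing}\omega_{t,S}w_{t,S}(X_b)\Big\}.$$
The summands are independent and $O(1/B)$. The expectation converges to the support function of $\mathcal K$ at $\omega$, because an optimal policy maximizes pointwise. Both functions of $\omega$ are Lipschitz with a constant free of $B$.

Hoeffding's inequality on a finite net shows that they differ uniformly by less than $\eta$, outside an event of exponentially small probability. This bounds the distance of every $(r,V)$ to $\mathcal K$. Applying Hoeffding's inequality to $W$ completes the claim.

*Step 3: the posterior inequality.* On $\Omega$ we have $L=1+O(\eta)+o(1)$. We show that $U(R)\ge rL$ in three ranges.

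For small $r$, the first inequality in (S3), with $A=R_b$, gives $\langle\lambda,V\rangle\ge(1+\epsilon-o(1))r$. By (S4),
$$U(R)\ge\{1+\epsilon-O(\eta+r)-o(1)\}\,r.$$

For $r$ near one, patterns with $|n|\ge2$ contribute $O((1-r)^2)$ to (S5). The second inequality in (S3), with $A=[d]\setminus R_b$, gives
$$L-U(R)\le\{1-\epsilon+O(1-r)+o(1)\}(1-r).$$

So there is $r_0>0$ such that $U(R)\ge rL$ whenever $r\le r_0$ or $r\ge1-r_0$, for all small $\eta$ and then all large $B$.

For $r_0\le r\le1-r_0$, choose $\delta$ with $(\pi(\delta),q(\delta))$ within $2\eta$ of $(r,V)$. By (S4) and (S2),
$$U(R)=F_\nu(\delta)+O(\eta)+o(1)\ge r+\epsilon r_0(1-r_0)-O(\eta)-o(1).$$
This exceeds $rL$ once $\eta$ is small and $B$ is large. Hence (S1) applies. Its last term is exponentially small, since $L$ is bounded.

*Step 4: the Gaussian limit.* Consider any sequence of valid rules with $Er\ge\alpha$. By Appendix S1.1, $Er\to\alpha$. Put $\xi_B=\sqrt B(1-L)$.

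By (S6), $\xi_B$ differs by $o(1)$ in $L^1$ from $-\sqrt B\langle\lambda,W-\mathbf 1\rangle$. The latter has bounded second moment and converges in law to $N(0,\|\lambda\|^2)$. Since $0\le r\le1$,
$$E[r\xi_B]\le z\|\lambda\|\,Er+E(\xi_B-z\|\lambda\|)_+\longrightarrow z\|\lambda\|\alpha+\|\lambda\|\{\varphi(z)-z\alpha\}=\varphi(z)\|\lambda\|.$$
With (S1), this gives $\limsup\sqrt B(\Pi_K^{\rm unr}-\alpha)\le\varphi(z)\Gamma$. ∎

## S2 Proof of Theorem 3.1: lower bounds

### S2.1 Drift of the score test

Put $\chi(x)=\Phi((\zeta_B-x)/\eta)$, the probability that step 3 of Algorithm 1 rejects when $Z=x$. In the next lemma the model may vary with $B$.

**Lemma S3.** *Suppose the scores are uniformly bounded, $Ef_b=0$, $B^{-1}\sum_bEf_b^2\to1$, and $E_{b,S}f_b\ge c_*>0$ for all $S\ne\varnothing$. Suppose $\zeta_B\to-z\sqrt{1+\eta^2}$. For a sequence of nonempty configurations $N$, put $\Delta=E_NZ$.*

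*(i) If $\Delta\to0$, then $E_N\chi(Z)-E\chi(Z)=-(s+o(1))\Delta$.*

*(ii) If $\Delta\to\Delta_\infty\in(0,\infty]$, then $\lim E_N\chi(Z)<\alpha$.*

*Proof.* The number $m$ of blocks containing a null is at most $\sqrt B\Delta/c_*$.

For (i), pass from $P$ to $P_N$ by changing these blocks one at a time. When block $b$ is changed, $Z'=Z-f_b/\sqrt B$ is independent of $X_b$. Its mean lies in $[0,\Delta]$, and its variance tends to one uniformly over the steps. By the Berry–Esseen theorem, $E\chi'(Z')=-s+o(1)$ uniformly.

Taylor's formula shows that this step changes the expectation of $\chi(Z)$ by
$$(-s+o(1))B^{-1/2}E_{b,N_b}f_b+O(1/B).$$
Summing gives (i), because $m/B=o(\Delta)$.

For (ii), if $\Delta_\infty<\infty$ then $m=O(\sqrt B)$ and $Z\Rightarrow N(\Delta_\infty,1)$. The limit is $\Phi(-z-\Delta_\infty/\sqrt{1+\eta^2})<\alpha$. If $\Delta_\infty=\infty$, the limit is zero because $Z$ has bounded variance. ∎

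### S2.2 A certificate for all patterns

Under Assumption 2.2, consider bounded scores $f=(f_t)$ with $E_{t,\varnothing}f_t=0$. Put $|f|^2=\sum_t\rho_tE_{t,\varnothing}f_t^2$ and $c_{t,S}(f)=E_{t,S}f_t$. Cauchy–Schwarz gives
$$\|\lambda\|=\max_{|f|\le1}\langle c(f),\lambda\rangle,\tag{S7}$$
with equality for $f_t$ proportional to $\rho_t^{-1}\sum_S\lambda_{t,S}(w_{t,S}-1)$. The score $f^\circ_t=Y_t-y_t$ has $|f^\circ|\le1$ and $c_a(f^\circ)\ge\gamma$ for all $a$. In particular, $\Gamma\ge\gamma$.

**Lemma S4.** *For every $v<\Gamma$, there are a score $f$ with $|f|=1$ and $\min_ac_a(f)>0$, and a finitely supported measure $\mu\ge0$ on policies, such that*
$$\Lambda_n(f,\mu):=\langle c(f),n\rangle+\int(\pi-F_n)\,d\mu\ge v\quad\text{for all }n\ne0.$$

*Proof.* Fix $0<\epsilon<\Gamma$ and an integer $j\ge\max(1,2\|n^\circ\|/\epsilon)$. Let $\mathcal P$ be the finite set of patterns with $1\le|n|\le|n^\circ|+j$.

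*Bounded patterns.* The vectors $(\Lambda_n(f,\mu))_{n\in\mathcal P}$ with $|f|\le1$ form a convex set. For a probability $\nu$ on $\mathcal P$, consider the supremum of $\sum_n\nu(n)\Lambda_n$ over this set. It is infinite if $\nu$ is not dominating. Otherwise it is $\|\lambda(\nu)\|\ge\Gamma$, by (S7).

By the separating hyperplane theorem, some $(f,\mu)$ therefore has $\Lambda_n>\Gamma-\epsilon$ on all of $\mathcal P$. Put $c=c(f)$, $H(n)=\int F_n\,d\mu$ and $h_0=\int\pi\,d\mu-(\Gamma-\epsilon)$. Then
$$H(n)\le h_0+\langle c,n\rangle\quad(n\in\mathcal P),\qquad H(n^\circ)\ge h_0,$$
where the second inequality follows from Lemma S1.

*Large patterns.* Write $n\notin\mathcal P$ as $n^{(1)}+\dots+n^{(J)}$, with $|n^{(i)}|\le j$ and $J=\lceil|n|/j\rceil\le2|n|/j$. The identity $F_{n^\circ+n}-F_{n^\circ}=(1-F_{n^\circ})F_n$ and the union bound give
$$F_n\le F_{n^\circ+n}\le F_{n^\circ}+\sum_i\big(F_{n^\circ+n^{(i)}}-F_{n^\circ}\big).$$
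Integrate with respect to $\mu$. Since each $n^\circ+n^{(i)}$ lies in $\mathcal P$ and $\langle c,n^\circ\rangle\le\|n^\circ\|$,
$$H(n)\le\sum_iH(n^\circ+n^{(i)})-(J-1)H(n^\circ)\le h_0+\langle c,n\rangle+J\|n^\circ\|\le h_0+\langle c,n\rangle+\epsilon|n|.$$
The final bound therefore holds for every $n\neq0$.

*Positive drift.* Put $f'=f+(2\epsilon/\gamma)f^\circ$. Then
$$H(n)+\epsilon|n|\le h_0+\langle c(f'),n\rangle\quad\text{for all }n\ne0.$$
This gives $\Lambda_n(f',\mu)\ge\Gamma-\epsilon$. Letting one coordinate of $n$ tend to infinity also gives $c_a(f')\ge\epsilon$ for each $a$. Hence $0<|f'|\le1+2\epsilon/\gamma$. Divide $f'$ and $\mu$ by $|f'|$, and take $\epsilon$ small. ∎

### S2.3 Validity of Algorithm 1

For part (b), fix $0<c<\varphi(z)\Gamma$. Choose $v<\Gamma$ and $\eta>0$ with $c<sv$, and take $(f,\mu)$ from Lemma S4. The power is continuous and strictly increasing in the cutoff. For large $B$ we can therefore choose $\zeta_B$ to make it exactly $\alpha+c/\sqrt B$. Since $p_B\to0$, the central limit theorem gives $\zeta_B\to-z\sqrt{1+\eta^2}$.

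For a configuration with pattern $n$, subtracting the power from the FWER gives
$$\sqrt B(\mathrm{FWER}_N-\alpha)=c-s\int(\pi-F_n)\,d\mu+(1-p_B)\sqrt B\{E_N\chi(Z)-E\chi(Z)\}+o(1).\tag{S8}$$
The $o(1)$ accounts for $B_t/B-\rho_t$ and does not depend on $N$.

Suppose validity fails for infinitely many $B$. Choose violating configurations, and pass to a subsequence on which $\Delta=\langle c(f),n\rangle/\sqrt B$ converges in $[0,\infty]$. A positive limit contradicts Lemma S3(ii).

If the limit is zero, Lemma S3(i) makes the right side of (S8) equal to
$$c-s\Lambda_n(f,\mu)+o(1)\{1+\langle c(f),n\rangle\}.$$
Along a subsequence with $\langle c(f),n\rangle$ bounded, this is at most $c-sv+o(1)<0$. Along one with $\langle c(f),n\rangle\to\infty$, it tends to $-\infty$, because the integral in $\Lambda_n$ is bounded by $|\mu|$. Both cases are contradictions, which proves (b).

For part (a), take $\mu=0$, $\eta=1$, $c=s\gamma$ and $f_b=(Y_b-y_b)/\varsigma$, where $\varsigma^2=B^{-1}\sum_b\operatorname{Var}Y_b$. Since $\gamma\le\operatorname{Cov}(Y_b,w_{b,[d]})$ and $\operatorname{Var}w_{b,[d]}\le C$, we have $\gamma^2/C\le\varsigma^2\le1/4$. Thus Lemma S3 applies with $c_*=2\gamma$.

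When $\Delta\to0$, the right side of (S8) is $s\gamma-(s+o(1))\sqrt B\Delta+o(1)$. This is eventually negative, because $\sqrt B\Delta\ge2\gamma$. A positive limit is excluded as before. The argument applies to any sequence of models with the same $(C,\gamma)$, so $B_0$ is uniform. ∎

## S3 Proofs of Corollary 3.2 and Proposition 3.3

**Proof of Corollary 3.2.** The value $\Pi_K^{\rm unr}$ does not depend on the partition, so apply Theorem 3.1 with $d=1$. Then $w_t=1/g_t$ and $\|\lambda\|^2=\sum_t\lambda_t^2\sigma^2(g_t)/\rho_t$. By the Neyman–Pearson lemma, $\nu$ is dominating exactly when
$$\sum_t\rho_tG_t(q_t)\le1-\sum_n\nu(n)\prod_t(1-q_t)^{n_t}\quad\text{for all }q\in[0,1]^T.$$

Let $T=1$. The function $x\mapsto1-\psi_x(q)$ is the piecewise linear interpolation of the convex sequence $(1-q)^n$. By Jensen's inequality, a prior with mean $x$ has $F_\nu\le\psi_x(q)$. Equality holds for the prior on the two integers adjacent to $x$. So the smallest mean of a dominating prior is $\kappa(g)$.

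For general $T$, mix these single-type priors with weights $\rho_t$. The mixture is dominating and has $\lambda_t=\rho_t\kappa(g_t)$, which gives the upper bound. Conversely, let $q_t\downarrow0$ with the other coordinates zero. This forces $\lambda_t\ge\rho_tg_t(0)$, which gives the lower bound. ∎

For the truncated normal with shift $\theta<0$, let $x$ be the null $q$-quantile. Then
$$\frac{(1-q)g(q)}{1-G(q)}=\frac1{E_{\rm null}[e^{\theta(X-x)}\mid X>x]}.$$
The null density is log-concave, so the residual $X-x$ decreases stochastically in $x$. The ratio is therefore non-increasing and at most $g(0)$. Integration yields $G(q)\le1-(1-q)^{g(0)}$, and hence $\kappa(g)\le\lceil g(0)\rceil$.

**Proof of Proposition 3.3.** Put $\alpha'=1-(1-\alpha)^{1/B}$. Dubey and Huo (2026b) show that the best separable power, under the larger Šidák budget, is the optimal one-block power at level $\alpha'$. Let $\delta$ be an optimal randomized one-block rule, which exists by weak-* compactness.

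Rejecting nothing is strictly feasible, so Lagrange multipliers exist. By symmetry and convexity of the dual, they can be taken to depend only on $|S|$. Almost everywhere, $\delta$ then chooses a set $A$ maximizing
$$\frac{|A|}d-\sum_{S\cap A\ne\varnothing}\mu_{|S|}\prod_{i\in S}\frac1{g(u_i)}.$$
The multipliers are not all zero, since always rejecting everything is infeasible.

As $u\to0$, this expression tends to $h(|A|)$, where
$$h(j)=\frac jd-\sum_{i=1}^d\mu_ig(0)^{-i}\Big\{\binom di-\binom{d-j}i\Big\}.$$
The sequence $h$ is convex, and $h(0)=0$. For $u\in(0,1)^d$ and $A\ne\varnothing$, the expression is strictly below $h(|A|)$, because $g$ is strictly decreasing.

Since $\delta$ has positive power, some $h(j)$ is positive. Convexity gives $h(j)\le(j/d)h(d)$, so $h$ has its unique maximum at $d$. Thus $\delta$ rejects the whole block near $u=0$, an event of positive probability.

Apply $\delta$ in every block. When block 1 is fully rejected, reject everything with probability $\epsilon=(1-\alpha')^{B-1}-(1-\alpha)>0$. If block 1 contains a null, the FWER is unchanged. Otherwise it is at most $1-(1-\alpha')^{B-1}+\epsilon=\alpha$. The power strictly increases, since block 2 is not always fully rejected. ∎

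## S4 Proof of Theorem 3.4

The level is a mixture of exponentials, a device from Robbins (1970):
$$\hat\alpha_b=\min\Big\{1,\ \alpha\int_0^\infty e^{-x\hat m_b-x^2\tau^2/2}\,dx\Big\}.$$
Suppose $m\ge1$ blocks contain a null and $b$ is one of them. Then $E_N\hat m_b\ge m$. Hoeffding's (1963) lemma states that $Ee^{x(Y-EY)}\le e^{x^2/8}$ for $Y\in[0,1]$. It gives $E_Ne^{-x\hat m_b}\le e^{-xm+x^2\tau^2/2}$, and therefore
$$E_N\hat\alpha_b\le\alpha\int_0^\infty e^{-xm}\,dx=\frac\alpha m.$$
The level $\hat\alpha_b$ is independent of $X_b$. So block $b$ errs with probability at most $\alpha/m$, and summing proves (a).

For (b), Hoeffding's inequality gives $\sum_j(Y_j-y_j)\le m+x\sqrt B/2$ with probability at least $1-e^{-x^2/2}$. As $\gamma\le1$, on this event every $\hat m_b$ is at most $(m+2+x\sqrt B/2)/\gamma$.

Birnbaum's (1942) inequality states that $\Phi(-u)/\varphi(u)\ge2/(u+\sqrt{u^2+4})$ for $u\ge0$. The left side is decreasing on $\mathbb R$, so it is at least $1/(1+u_+)$ for all $u$. Thus
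$$\hat\alpha_b\ge\min\Big\{1,\frac{\alpha}{\tau+(\hat m_b)_+}\Big\},\tag{S9}$$
which proves (b). ∎

## S5 Proof of Theorem 3.5

Write $w_i=1/g(u_i)$. The variable $w_i-1$ has mean zero and variance $\sigma^2$ under the alternative, and mean $\sigma^2$ under the null. Put
$$Z=\frac1{\sigma\sqrt K}\sum_i(w_i-1),\qquad I(x)=\{i:u_i\le x\sigma/\sqrt K\},\qquad r_K=KG(x\sigma/\sqrt K).$$
Since $\sigma>0$, we have $g\ge1$ near zero. For fixed $x'\ne x$, the $P$-mean of $|I(x')|$ thus differs from $r_K$ by at least $|x'-x|\sigma\sqrt K$. Its standard deviation is $o(\sqrt K)$. With probability tending to one, $|I(x')|>r_K$ if $x'>x$, and $|I(x')|<r_K$ if $x'<x$.

*Attainment.* Fix $0<\beta<\Psi(x)$. The left side of (3) vanishes as $\theta\to0$ and as $\theta\to\infty$, so its maximum is strictly below $\alpha$. This remains true with some $x'>x$ in place of $x$.

Reject $I(x')$ if $Z\le\Phi^{-1}(\beta)$, and nothing otherwise. Then $P(|R|\ge r_K)\to\beta$.

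To check validity, take configurations with $m$ nulls along a subsequence where $m\sigma/\sqrt K\to\theta\in[0,\infty]$. By the law of large numbers, the nulls contribute to $Z$ a term converging in probability to $\theta$. If $\theta=\infty$, the FWER tends to zero. Otherwise the alternatives contribute an asymptotically standard normal term, independent of the null $p$-values. The FWER then tends to
$$(1-e^{-\theta x'})\,\Phi(\Phi^{-1}(\beta)-\theta)<\alpha.$$
Hence the rule is valid for all large $K$.

*Converse.* Suppose valid rules have $P(|R|\ge r_K)\ge\beta\in(0,1)$ along a subsequence. Fix $\theta>0$, and make each hypothesis null independently with probability $\epsilon=\theta/(\sigma\sqrt K)$. Then $L=\prod_i(1-\epsilon+\epsilon w_i)$. The usual Taylor expansion shows that $L$ converges in law to $e^{\theta\xi-\theta^2/2}$, with $\xi$ standard normal.

Given the data, the null indicators are independent, with probabilities $p_i=\epsilon w_i/(1-\epsilon+\epsilon w_i)$. These are non-decreasing in $u_i$.

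Fix $0<x''<x'<x$. On $I(x')$ we have $w_i\le1$ for large $K$, so $p_i\ge\epsilon w_i$. The sum $\sum_{i\in I(x')}\epsilon w_i$ has mean $\theta x'$ and variance at most $\epsilon\theta x'$. So there is an event $\Omega$, with $P(\Omega)\to1$, on which every set of size at least $r_K$ has $\sum_{i\in R}p_i\ge\theta x''$. With $A=\Omega\cap\{|R|\ge r_K\}$, we get
$$\alpha\ge E\,U(R)\ge(1-e^{-\theta x''})\,E[L;A].$$

For any $c>0$, $E[L;A]\ge cP(A)-E(c-L)_+$. Taking $c=\exp\{\theta\Phi^{-1}(\beta)-\theta^2/2\}$ gives $\liminf E[L;A]\ge\Phi(\Phi^{-1}(\beta)-\theta)$. Letting $x''\uparrow x$ proves (3), so $\beta\le\Psi(x)$. ∎

## S6 Proof of Theorem 3.6

*(a)* Take $d=1$, $Y_i=\mathbf 1\{u_i>1/2\}$, $y=1-G(1/2)$ and $\gamma_0=1/2-y$. Form two disjoint training samples of size $n=\lfloor n_{\mathcal E}/2\rfloor$. Let $\hat y_1,\hat y_2$ be their fractions above $1/2$, and put
$$\hat\gamma=\frac12-\hat y_1-\sqrt{\frac{\log(2/\alpha)}{2n}}.$$
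If $\hat\gamma\le0$, reject nothing. Otherwise run Algorithm 2 at level $\alpha/2$ with the local rule $u_i\le\hat\alpha_i$, using $\hat\gamma$ for $\gamma$, $\hat y_2$ for every $y_j$, and
$$\tau^2=\frac{K+K^2/n}{4\hat\gamma^2}.$$

By Hoeffding's inequality, $\hat\gamma>\gamma_0$ has probability at most $\alpha/2$. Condition on a first sample with $0<\hat\gamma\le\gamma_0$. If $i$ is one of $m$ nulls, then $\hat m_i$ is independent of $u_i$ and has mean $1+(m-1)\gamma_0/\hat\gamma\ge m$.

Hoeffding's lemma, applied to the test data and the second sample together, gives $E_Ne^{-x\hat m_i}\le e^{-xm+x^2\tau^2/2}$. As in Appendix S4, the conditional FWER is at most $\alpha/2$. The total is at most $\alpha$.

If $g$ is non-uniform, then $\gamma_0>0$ because $G$ is concave, and $\hat\gamma\to\gamma_0$ in probability. Under $P$, both $\tau$ and $\max_i|\hat m_i|$ are $O_P(K/\sqrt M)$. By (S9), for small enough $c$, all $p$-values below $2c\sqrt M/K$ are rejected with probability at least $1-\epsilon/2$. Since $G(u)\ge u$, there are at least $c\sqrt M$ of them with probability tending to one.

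*(b)* Suppose first that $K\le n_{\mathcal E}$. For fixed $g$, the training sample is only auxiliary randomization. Apply Theorem 3.5 with $\Psi(x)<\beta$, and use $KG(x\sigma/\sqrt K)\le g(0)x\sigma\sqrt K$.

Now let $n_{\mathcal E}<K$, and put $\epsilon=\theta/\sqrt{n_{\mathcal E}}$ for a fixed $\theta>0$. For large $n_{\mathcal E}$, $g_\epsilon=(g-\epsilon)/(1-\epsilon)$ is a non-increasing density. Use it as the alternative, and make each hypothesis null independently with probability $\epsilon$.

The test $p$-values are then exactly i.i.d. from $g$. Given the data, the null indicators are independent, with probabilities $\epsilon/g(u_i)\ge\epsilon/g(0)$.

Only the law of the training sample differs from its law under $P$. Since $\chi^2(g_\epsilon\|g)=\epsilon^2\sigma^2/(1-\epsilon)^2$, the total variation distance between the two training laws is at most $\frac12(e^{\theta^2\sigma^2}-1)^{1/2}+o(1)$. Uniform validity therefore implies
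$$\alpha\ge\big(1-e^{-\theta c'/g(0)}\big)\Big\{P\big(|R|\ge c'\sqrt{n_{\mathcal E}}\big)-\tfrac12\big(e^{\theta^2\sigma^2}-1\big)^{1/2}-o(1)\Big\}.$$
Choosing $\theta$ small and then $c'$ large proves (b). ∎
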